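\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtcolorbox{ShadedBox}{colback=black!12,colframe=black!12,arc=0pt}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
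\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{Fantastic Generalization Measures\\ and How Many Algorithms They Can Serve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gastpar, Nachum, Shafer and Weinberger proved that for a class of VC dimension $d$ and $n\le d/2$ examples, no generalization bound is tight for all learning algorithms at once. We strengthen this impossibility in two ways. (1) We determine how many algorithms it requires. Every class of VC dimension $d$ has $K$ empirical risk minimizers (ERMs) that share no tight bound when $n\le\min\{d,\sqrt d\log(2K)\}$, and this range is optimal up to a constant factor. For the uniform marginal and any fixed small accuracy, we also find the optimal failure probability, up to a constant factor, for all $K$ and all $n\le d$. (2) For halfspaces in $\RR^d$, one algorithm is enough, up to a number of examples linear in $d$. There is an ERM whose population loss cannot be estimated appreciably better than by a guess that ignores the data, even by an estimator designed for that ERM.
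\end{abstract}

\tableofcontents

\section{Introduction}

A large body of work seeks to explain why models with more parameters than training examples predict well. Its usual product is a \emph{generalization bound}, a high-probability guarantee
\begin{equation}\label{eq:bound}
L_\cD(\cA(S))\le b(\cA(S),S).
\end{equation}
Here the algorithm $\cA$ is trained on a sample $S$ from a distribution $\cD$, and $L_\cD$ is the population loss. The bound is \emph{tight} if its two sides are usually close. Experiments suggest that the familiar bounds for neural networks are far from tight \cite{jiang}.

Gastpar, Nachum, Shafer and Weinberger \cite{gnsw} identified an obstruction. A tight bound is in particular an estimator of the population loss. They showed that if the class has VC dimension $d$ and $|S|=n\le d/2$, then every estimator errs by $\frac{d-n}{4d}-o(1)$, with probability $\frac12-o(1)$, for some ERM and some realizable distribution.

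Their proof tests the estimator against a separate algorithm for each of $2^d$ target functions, and against all other ERMs as well. A bound in actual use has a smaller job. It needs to cover one training procedure, or a finite menu of optimizers, hyperparameters and seeds.

\begin{ShadedBox}
\begin{question}\label{q:many}
When $n$ is below the VC dimension, how many algorithms does it take to rule out a common tight bound?
\end{question}
\end{ShadedBox}

\section{Our Contributions}

Table~\ref{tab:overview} compares our results with earlier ones. They are phrased in terms of estimators (Definition~\ref{def:est}). \textbf{The proofs are deferred to the appendices.}

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.08\textwidth}|p{0.26\textwidth}|p{0.26\textwidth}|p{0.26\textwidth}|}
\hline
 & Several algorithms, any VC class & One algorithm, any VC class & One algorithm, halfspaces in $\RR^d$\\
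\hline
Earlier & Failure probability $\frac12-o(1)$ for $n\le d/2$, using all ERMs \cite{gnsw}
& Error $\frac14-o(1)$ with probability $\frac16$, for $n\le\sqrt d/10$ \cite{which}
& The general result for $n\le\sqrt d/10$ applies \cite{which}\\
\hline
Here & The same for $n\le d$, using $2^{\omega(1+n/\sqrt d)}$ ERMs. The scale $n/\sqrt d$ is optimal (Theorems~\ref{thm:lower} and~\ref{thm:upper})
& Blind guessing is asymptotically optimal for $n=o(\sqrt d)$ (Theorem~\ref{thm:blind})
& Blind guessing is asymptotically optimal for $n=o(d)$ (Theorem~\ref{thm:blind})\\
\hline
\end{tabular}
\caption{Impossibility results for estimating the population loss.}\label{tab:overview}
\end{table}

\subsection{Generalization Bounds for a Limited Number of Algorithms}

Our main result answers Question~\ref{q:many}.

\begin{theorem*}[\textbf{Informal Version of Theorems~\ref{thm:lower} and~\ref{thm:upper}}]
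Let $n\le d$ and $K\ge1$. Every class of VC dimension $d$ has $K$ ERMs for which any common estimator makes a constant error with probability at least of order
\[
\min\Big\{1,\ \frac{\sqrt d}{n}\,\log\Big(K\Big(2+\frac n{\sqrt d}\Big)\Big)\Big\},
\]
even if the marginal is known to be uniform. For the class of all binary functions on $d$ points with a known marginal, this order is attained for any $K$ algorithms. When the marginal is unknown, order $\min\{d,\sqrt d\log(2K)\}$ examples are still sufficient for constant accuracy and confidence.
\end{theorem*}

The inestimability of VC classes proved in \cite{gnsw} is the case of very large $K$. We recover it with a larger error, for a wider range of $n$, and with far fewer algorithms.

\subsection{Generalization Bounds for a Single Algorithm}

For one algorithm, then, the VC dimension alone rules out estimation at constant confidence only up to about $\sqrt d$ examples. The class that witnesses this has a domain of just $d$ points, so it leaves open what happens for standard models.

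\begin{ShadedBox}
\begin{question}\label{q:one}
For linear classifiers and neural networks, does designing the bound for one algorithm always make tightness possible far below the VC dimension?
\end{question}
\end{ShadedBox}

The answer is no, already for a single neuron.

\begin{theorem*}[\textbf{Informal Version of Theorem~\ref{thm:blind}}]
For halfspaces in $\RR^d$ and $n=o(d)$, there is an ERM for which no estimator guarantees accuracy $\eps$ with probability above $1/\lceil 1/(2\eps)\rceil+o(1)$. The same holds for every class of VC dimension $d$ when $n=o(\sqrt d)$.
\end{theorem*}

\section{Related Work}

We discuss the closest papers here. Appendix~\ref{app:related} lists the sources of our techniques.

Besides the result above, \cite{gnsw} proves algorithm-dependent lower bounds for linear functions over finite fields. For parities and $6\le n\le d$, these give error $1/4$ with probability $0.32$. The sequel \cite{which} treats all VC classes. For $n\le\sqrt d/10$ it finds a subclass such that, for every algorithm interpolating the subclass, every estimator errs by $1/4-o(1)$ with probability $1/6$. Feldman, Kale, Raman, Talwar and Tewari \cite{fkrtt} recast the problem as estimating the probability of a data-dependent event. They give further inestimable examples, one of them on a domain of size $O(n^2)$.

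Feldman, Kale, Majid and Talwar \cite{fkmt} ask whether this task, on a finite domain, needs as many examples as learning the distribution. They approach it through \emph{sample amplification} \cite{agsv,aghsv}, which becomes possible at the square root of the domain size. Theorem~\ref{thm:upper} also rests on amplification, and that connection should be credited to them. We had access only to excerpts from the introduction of \cite{fkmt}, so we do not compare rates, and we claim no priority for the case $K=1$ of Theorem~\ref{thm:upper}.

To our knowledge, the following are new: the matching upper and lower bounds as a function of $(d,n,K)$, logarithms included; the lower bound for halfspaces at linear sample size; and the optimal success probability in Theorem~\ref{thm:blind}.

\section{Preliminaries}

\begin{ShadedBox}
\begin{tabular}{rl}
$\cX,\ \cY,\ \cZ=\cX\times\cY$ & inputs, labels and labeled examples\\
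$\cH$ & a class of functions from $\cX$ to $\cY$\\
$\cD,\ \bD$ & a distribution on $\cZ$, and a set of them\\
$\cA,\ \bA$ & a deterministic learning algorithm, and a set of them\\
$L_\cD(h)$ & $\E_{z\sim\cD}\,\ell(h,z)$, for a loss $\ell$ with values in $[0,1]$\\
$\TV$ & total variation distance\\
$H(\cdot\mid\cdot),\ I(\cdot\,;\cdot\mid\cdot)$ & conditional entropy and mutual information\\
$\log,\ \log_+$ & the natural logarithm and its positive part
\end{tabular}
\end{ShadedBox}

An ERM for $\cH$ always returns a member of $\cH$ of least empirical loss. Our lower bounds use binary labels and the $0$--$1$ loss. Throughout, $n\ge1$.

\begin{definition}[optimal failure probability]\label{def:est}
An \emph{estimator} is a real-valued function $\cE(h,S)$ of a hypothesis and a sample. Let
\[
\delta^*(\bA,\bD,\eps,n)=\inf_{\cE}\ \sup_{\cA\in\bA,\ \cD\in\bD}\ \PP_{S\sim\cD^n}\Big(\big|\cE(\cA(S),S)-L_\cD(\cA(S))\big|\ge\eps\Big).
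\]
\end{definition}

The estimator may be designed for $\bA$ and $\bD$, but it is not told which of their members were used. Let $\bD$ consist of the realizable distributions. Then taking $\bA$ to be all algorithms with outputs in $\cH$ gives the estimability of \cite{gnsw}, and taking $|\bA|=1$ gives its algorithm-dependent version. A bound \eqref{eq:bound} with slack below $\eps$ has error below $\eps$ as an estimator, so lower bounds on $\delta^*$ limit every generalization bound.

The rate in our results is
\[
\Psi(d,n,K)=\min\Big\{1,\ \frac{\log\big(K(2+\sigma)\big)}{\sigma}\Big\},\qquad\text{where }\sigma=\frac n{\sqrt d}.
\]

\section{Few Algorithms Suffice to Rule Out Uniform Tightness}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,d_0>0$ as follows. Let $\cH$ shatter a set $X$ of size $d\ge d_0$. Let $\bD$ consist of the $2^d$ realizable distributions with uniform marginal on $X$. Let $n\le d$, $\sigma=n/\sqrt d$ and $\eps=\frac14e^{-n/d}-d^{-1/4}$.
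\begin{enumerate}
\item For every integer $K\ge1$ there is a set $\bA$ of at most $K$ ERMs for $\cH$ with
\[
\delta^*(\bA,\bD,\eps,n)\ge c\,\Psi(d,n,K).
\]
\item For every integer $w\ge1$ there is a set $\bA$ of at most $2^{3w+1}$ ERMs for $\cH$ with
\[
\delta^*(\bA,\bD,\eps,n)\ge\frac12-\frac{2\sigma^2}{w^2}-2^{1-w}-e^{-2\sqrt d}.
\]
\end{enumerate}
\end{theorem}

Since $e^{-n/d}>1-n/d$, Item 2 with large $w$ implies the inestimability conclusion of \cite[Theorem 2]{gnsw}. The next theorem shows that the dependence on $d$, $n$ and $K$ cannot be improved. It assumes neither realizability nor any property of the algorithms.

\begin{theorem}\label{thm:upper}
Let $k=|\cX\times\cY|$ be finite, $|\cY|\ge2$ and $\eps,\delta\in(0,1)$. Let $\bA$ be any set of at most $K$ algorithms.
\begin{enumerate}
\item If all distributions in $\bD$ have the same marginal on $\cX$, then for an absolute constant $C$,
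\[
\delta^*(\bA,\bD,\eps,n)\le C\eps^{-4}\log|\cY|\cdot\Psi(k,n,K).
\]
\item There is $C_{\eps,\delta}$, depending only on $\eps$ and $\delta$, such that if
\[
n\ge C_{\eps,\delta}\min\big\{k,\ \sqrt k\log(2K)\big\},
\]
then $\delta^*(\bA,\bD,\eps,n)\le\delta$ for the set $\bD$ of all distributions on $\cX\times\cY$.
\end{enumerate}
\end{theorem}

\subsection{Discussion of Theorems~\ref{thm:lower} and~\ref{thm:upper}}

Take all binary functions on $d$ points, with $d$ large, so that $k=2d$. Fix $\eps\le1/12$ and $\delta<c$, and consider the worst set of $K$ ERMs. Under the uniform marginal, the optimal failure probability is $\Theta_\eps(\Psi(d,n,K))$ for all $n\le d$. Over all realizable distributions, the sample size at which the failure probability drops to $\delta$ is
\[
\Theta_{\eps,\delta}\big(\min\{d,\ \sqrt d\log(2K)\}\big).
\]
For the lower bound here, note that $\Psi=1$ when $n\le\sqrt d\log(2K)$.

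At $n=d/2$, the case highlighted in \cite{gnsw}, the error we force exceeds $0.15$, compared with $0.125$ there. One ERM forces failure probability $\Theta(\log d/\sqrt d)$. A constant failure probability requires $2^{\Omega(\sqrt d)}$ algorithms, and $2^{\omega(\sqrt d)}$ of them force $1/2-o(1)$.

The parameter $\sigma$ has a simple meaning. A sample with $m$ distinct inputs reveals $m$ bits about the target, and $m$ fluctuates by about $\sigma$. An ERM that searches a list of $2^t$ hypotheses clearly succeeds if $m$ is well above $t$, and clearly fails if $m$ is well below $t$. The estimator is in doubt only in a short window around $t$. Hiding which of $K$ algorithms was run widens this window by about $\log K$.

\section{Algorithm-Dependent Bounds Can Be No Better Than Blind Guessing}

A homogeneous halfspace in $\RR^d$ is a function $x\mapsto\operatorname{sign}\ip ux$. These functions form a class of VC dimension $d$.

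\begin{theorem}\label{thm:blind}
For every $\eps\in(0,1/2)$ and $\gamma\in(0,1)$ there is $c>0$ as follows. Suppose that either
\begin{enumerate}
\item $\cH$ contains the homogeneous halfspaces in $\RR^d$, and $n\le cd$; or
\item $\cH$ has VC dimension at least $d$, and $n\le c\sqrt d$.
\end{enumerate}
Then there are an ERM $\cA$ for $\cH$ and realizable distributions $\cD_1,\dots,\cD_T$ such that every estimator $\cE$, possibly randomized, satisfies
\[
\PP\Big(\big|\cE(\cA(S),S)-L_{\cD_I}(\cA(S))\big|<\eps\Big)\le\frac1{\lceil1/(2\eps)\rceil}+\gamma,
\]
where $I$ is uniform on $\{1,\dots,T\}$ and $S\sim\cD_I^n$.
\end{theorem}

\subsection{Discussion of Theorem~\ref{thm:blind}}

Split $[0,1]$ into $\Lambda=\lceil1/(2\eps)\rceil$ equal intervals and announce the midpoint of a random one. If $1/(2\eps)$ is not an integer, this blind guess has error below $\eps$ with probability at least $1/\Lambda$. The constant in the theorem is therefore optimal. For instance, it forces error $0.49$ with probability nearly $1/2$, and error $0.24$ with probability nearly $2/3$.

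Both ranges of $n$ are optimal up to the constant. For halfspaces, the VC theorem makes the empirical loss accurate once $n$ is a large multiple of $d$. For the second case, apply Item 2 of Theorem~\ref{thm:upper} with $K=1$.

The first case covers every network on $\RR^d$ that can express linear classifiers. It also shows that the domain size in Theorem~\ref{thm:upper} cannot be replaced by the number of parameters, even for linear models.

\section{Conclusions}

The VC dimension alone rules out a tight bound for $K$ algorithms up to order $\min\{d,\sqrt d\log(2K)\}$ examples, and no further. For halfspaces, a single algorithm suffices up to order $d$ examples. In that range, a tight bound for linear classifiers has to use some property of the algorithm or of the data. Having a full description of the algorithm is not enough.

These results have limits. Our ERMs are built to be hard to estimate, so the lower bounds do not speak about gradient descent, or about a uniformly random ERM as in \cite{gnsw}. The estimators of Theorem~\ref{thm:upper} come from a minimax argument and are not claimed to be efficient. Finally, our bounds match for fixed $\eps$, and we have not determined the optimal dependence on $\eps$.

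\appendix

\section{Further Related Works}\label{app:related}

The papers \cite{nk,bl} study natural algorithms for linear prediction and exclude bounds of particular forms. Theorem~\ref{thm:blind} excludes all estimators, for a specially built algorithm.

Several ingredients of our proofs are borrowed. Lists of about $2^n$ nearly orthogonal hypotheses appear in \cite{gnsw,which}. Lemma~\ref{lem:many} uses the symmetry between the target and a posterior sample, which is the idea behind the Bayes-like ERM of \cite{gnsw}. The passage between priors and worst-case estimators is the standard minimax argument, discussed in this context in \cite{fkrtt}. Lemma~\ref{lem:dup} is a weighted form of amplification by repeating examples \cite{agsv,aghsv}. Step 2 of Appendix~\ref{app:unknown} is the pinning argument of \cite{montanari,rt}. Lemma~\ref{lem:cover} is a second-moment soft covering argument \cite{hv}. The distributions in Appendix~\ref{app:half} hide a direction by matching Gaussian moments, as in \cite{dks}. The inequalities of Hoeffding, McDiarmid, Efron--Stein and Pinsker can be found in \cite{blm}.

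\section{Proof of Theorem~\ref{thm:lower}}

Identify each $g\in\{0,1\}^X$ with a fixed extension in $\cH$, and let $\cD_g\in\bD$ be the distribution labeled by $g$. The algorithms below look for a consistent hypothesis in a list. If they find none, they run a fixed ERM. Hence they are ERMs. Let $m$ be the number of distinct inputs in $S$, let $\bar m=\E m$, and let $\beta=2e^{-2\sqrt d}$.

\begin{lemma}\label{lem:m}
We have $\bar m\ge n/2$ and $\Var m\le\sigma^2$. If $U$ is $\mathrm{Bin}(d-m,1/2)$ given $m$, then $\PP(U<2\eps d)\le\beta$.
\end{lemma}

\begin{proof}
Since $n\le d$, we have $\bar m=d(1-(1-1/d)^n)\ge d(1-e^{-n/d})\ge n/2$. Let $m_i$ count the distinct inputs after the $i$th example is deleted. Then $(m-m_i-1)^2$ is the indicator that the $i$th input equals another one. Efron--Stein gives $\Var m\le\sum_i\E(m-m_i-1)^2\le n^2/d$.

By McDiarmid and Hoeffding, each of the inequalities $m\le\bar m+d^{3/4}$ and $U\ge(d-m)/2-d^{3/4}$ fails with probability at most $e^{-2\sqrt d}$. Also $e^{-n/d}-(1-1/d)^n\le n/(2d^2)$, so $d-\bar m\ge de^{-n/d}-1$. When both inequalities hold, $U\ge\frac d2e^{-n/d}-2d^{3/4}=2\eps d$.
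\end{proof}

Each of the next two proofs describes two experiments, which are distributions over $\bA\times\bD$. For a given estimator, let $F_1$ and $F_2$ be its failure probabilities in them. If $F_1+F_2\ge x$ for every estimator, then $\delta^*\ge x/2$.

\subsection{One Algorithm}

\begin{lemma}\label{lem:one}
Let $d\ge36$, $\bar\sigma=\max\{1,\sigma\}$ and $v=1+\lfloor\log_2\bar\sigma\rfloor$. Some ERM $\cA$ satisfies
\[
2\delta^*(\{\cA\},\bD,\eps,n)\ge\frac v{8e\bar\sigma}-\beta.
\]
\end{lemma}

\begin{proof}
Note that $v\le\bar\sigma$ and $2^v\le2\bar\sigma$. Let $W$ be the event $|m-\bar m|\le2\sigma$, which has probability at least $3/4$. Let $T$ be the set of positive integers in $(\bar m-2\sigma-v,\ \bar m+2\sigma]$, so $|T|\le6\bar\sigma$. On $W$ we have $m\ge\max\{1,n/2-2\sigma\}\ge\bar\sigma\ge v$. Thus, on $W$, all of $m,m-1,\dots,m-v+1$ lie in $T$.

Define a distribution $\pi$ on indices by
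\[
\pi(i)=\frac1{|T|\,2^{t-1}}\qquad\text{for }2^{t-1}\le i<2^t,\ t\in T,
\]
and $\pi(i)=0$ otherwise. Take a list $g_1,\dots,g_M\in\{0,1\}^X$ with $M=2^{\max T}$. Let $i(S)$ be the first index consistent with $S$, or $\infty$ if there is none, and let $\cA(S)=g_{i(S)}$ when $i(S)<\infty$.

In the first experiment the target is $g_I$ with $I\sim\pi$. Fix a sample $S$ without contradictory labels. With probability $d^{-n}\pi(i(S))$, this sample is drawn and $I=i(S)$, in which case the loss is $0$.

In the second experiment the target is uniform on $\{0,1\}^X$. Now $S$ has probability $d^{-n}2^{-m}$. Given $S$, the loss is distributed as $U/d$, so it is at least $2\eps$ except with overall probability $\beta$.

An estimate of at least $\eps$ fails when the loss is $0$. An estimate below $\eps$ fails when the loss is at least $2\eps$. Hence every estimator satisfies
\begin{equation}\label{eq:overlap}
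F_1+F_2\ge\E\min\{1,\ 2^m\pi(i(S))\}-\beta,
\end{equation}
with $S$ drawn as in the second experiment.

Now draw the list independently and uniformly, and fix $S\in W$. For $i<2^m$,
\[
\PP(i(S)=i)=2^{-m}(1-2^{-m})^{i-1}\ge2^{-m}/e.
\]
For $0\le j<v$, the indices in the block $t=m-j$ therefore contribute at least
\[
\frac1e\min\Big\{2^{-j-1},\frac1{|T|}\Big\}\ge\frac1{6e\bar\sigma}
\]
to the mean of the minimum in \eqref{eq:overlap}. So the expectation in \eqref{eq:overlap}, averaged over lists, is at least $\frac34\cdot\frac v{6e\bar\sigma}$. It does not involve the estimator, and some list attains at least the average.
\end{proof}

\subsection{Many Algorithms}

\begin{lemma}\label{lem:many}
Let $m_0,w\ge1$ be integers and let $W$ be the event $m_0\le m\le m_0+w$. Some set $\bA$ of at most $2^{3w+1}$ ERMs satisfies
\[
2\delta^*(\bA,\bD,\eps,n)\ge\PP(W)\,(1-4\cdot2^{-w})-\beta.
\]
\end{lemma}

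\begin{proof}
Put $M=2^{m_0+2w}$ and $Q=2^{3w}$. On $W$ we have $2^w\le M2^{-m}\le2^{2w}$. Take a list $g_1,\dots,g_M$, and let $i_0<\dots<i_{N-1}$ be the indices consistent with $S$. For $0\le j<Q$ define two algorithms:
\begin{itemize}
\item $\cA_j$ returns the first consistent $g_i$ with $i\equiv j\pmod Q$;
\item $\cB_j$ returns $g_i$ for $i=i_{j\bmod N}$.
\end{itemize}
In both experiments the target is $g_I$ with $I$ uniform. The first runs $\cA_{I\bmod Q}$. The second runs $\cB_J$ for an independent uniform $J$.

Given $S$, the index $I$ is uniform among the consistent indices. Let $I'$ be a conditionally independent copy of it. Then $(g_I,S)$ and $(g_{I'},S)$ have the same law. Given $(I,S)$, the index chosen by $\cB_J$ is within total variation $N/Q$ of $I'$. Writing $p=\PP(W,\ \cE(g_I,S)\ge\eps)$, we obtain
\begin{align*}
F_1&\ge p-\PP\big(W,\ \cA_{I\bmod Q}(S)\ne g_I\big),\\
F_2&\ge\PP(W)-p-\PP(W,\ I'=I)-\E[\one_WN/Q]-\PP\big(I'\ne I,\ L_{\cD_{g_I}}(g_{I'})<2\eps\big).
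\end{align*}
The sum of the right sides does not involve the estimator. We average it over an independent uniform list.

Given $(I,S)$, each other index is consistent independently with probability $2^{-m}$. So $N-1$ is $\mathrm{Bin}(M-1,2^{-m})$. At most $M/Q$ other indices are congruent to $I$. Conditionally on $(I,S)$ with $S\in W$, it follows that
\[
\PP\big(\cA_{I\bmod Q}(S)\ne g_I\big)\le\frac{M2^{-m}}Q\le2^{-w},\qquad
\PP(I'=I)=\E\frac1N\le\frac{2^m}M\le2^{-w},
\]
and $\E N/Q\le2\cdot2^{-w}$. Finally, $I'$ is selected using only the values of the list on the observed inputs. If $I'\ne I$, the number of disagreements between $g_{I'}$ and $g_I$ is therefore $\mathrm{Bin}(d-m,1/2)$. By Lemma~\ref{lem:m}, the last term in the bound on $F_2$ averages to at most $\beta$. Some list attains at least the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For Item 2, take $m_0=\max\{1,\lceil\bar m-w/2\rceil\}$ in Lemma~\ref{lem:many}. Then $W$ contains the event $|m-\bar m|\le w/2$, so $\PP(W)\ge1-4\sigma^2/w^2$.

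For Item 1, note that $\sigma\le\sqrt d$, so $\beta$ is negligible compared with $1/\bar\sigma$ when $d_0$ is large. Lemma~\ref{lem:one} gives a lower bound of order $\min\{1,\log(2+\sigma)/\sigma\}$. This suffices if $K<2^{10}$.

Otherwise let $w=\lfloor(\log_2K-1)/3\rfloor\ge3$. The positive integers within $2\sigma$ of $\bar m$ can be covered by $\lceil(4\sigma+1)/(w+1)\rceil$ windows of $w+1$ positive integers. By Chebyshev's inequality, one of these windows has probability $\Omega(\min\{1,w/\sigma\})$. Lemma~\ref{lem:many} then gives a lower bound of order $\min\{1,\log K/\sigma\}$. The larger of the two minima is at least $\Psi/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Draw $P$ from a finitely supported prior on $\bD$. Given $P$, let $Z',Z_1,Z_2,\dots$ be independent with law $P$. Write $Z^N=(Z_1,\dots,Z_N)$ and $S=Z^n$. Let $P_\cG=\E[P\mid\cG]$ be the posterior mean given $\cG$, and write $Pf=\sum_zP(z)f(z)$. Set $a=\eps/5$.

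The plan is to show that an additional validation set would barely change the posterior mean. The estimator can then do without it.

\subsection{Reduction to the Stability of the Posterior Mean}

\begin{lemma}\label{lem:reduce}
Let $r\ge1$ be an integer. Suppose that for every finitely supported prior there is a $\sigma$-field $\cG$, with $Z^{n+r}$ measurable in $\cG$, such that $\PP(\TV(P_S,P_\cG)>a)\le\zeta$. Then
\[
\delta^*(\bA,\bD,\eps,n)\le2\zeta+8Ke^{-2ra^2}/a.
\]
\end{lemma}

\begin{proof}
For the $j$th algorithm put $f_j=\ell(\cA_j(S),\cdot)$, $L_j=Pf_j$ and $v_j=\frac1r\sum_{i=1}^rf_j(Z_{n+i})$. Let $E$ be the event $\max_j|v_j-L_j|>a$. Hoeffding's inequality, applied given $(P,S)$, shows that $\PP(E)\le\theta:=2Ke^{-2ra^2}$. Both $f_j$ and $v_j$ are $\cG$-measurable, so
\[
|P_\cG f_j-v_j|\le\E\big[\,|L_j-v_j|\mid\cG\big]\le a+\PP(E\mid\cG).
\]
By Markov's inequality, $\PP(E\mid\cG)\le a$ except with probability $\theta/a$. Hence $\max_j|P_Sf_j-L_j|\le4a$ except with probability $\theta':=\zeta+2\theta/a$.

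Round each $P_Sf_j$ to a fixed finite grid, with error at most $a/2$. Thus, for each prior, some map from samples to tuples of grid points has all its errors below $\eps$ with probability at least $1-\theta'$. There are finitely many such maps. By von Neumann's minimax theorem, for every finite $\bD'\subseteq\bD$ some mixture of maps has this guarantee for each $\cD\in\bD'$. The set of mixtures is compact and each constraint is closed, so one mixture works for all of $\bD$.

Let $e_j(S)$ be a median of the $j$th estimate at $S$ under this mixture. If $e_j(S)$ errs by at least $\eps$, then so does the random estimate with probability at least $1/2$. So, for each $\cD$, all the $e_j$ have error below $\eps$ except with probability $2\theta'$. Set $\cE(h,S)=e_j(S)$ for the least $j$ with $\cA_j(S)=h$, and $\cE(h,S)=0$ if there is no such $j$.
\end{proof}

\subsection{Repeating an Example}

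We will use three standard facts. Below, $\|\cdot\|_2$ is the $L^2$ norm of a random variable.
\begin{itemize}
\item[(F1)] If $R\ge0$ and $\E R\le1$, then $\PP(\log R>x)\le e^{-x}$, and so $\|\log_+R\|_2\le\sqrt2$.
\item[(F2)] $H(W\mid O)\le\E[-\log q(W\mid O)]$ for any conditional distribution $q$.
\item[(F3)] By Pinsker's inequality, the laws of $W$ given $O$ and given $(O,O')$ have expected squared total variation distance at most $I(W;O'\mid O)/2$.
\end{itemize}

\begin{lemma}\label{lem:dup}
Fix $P$, a function $w:\cZ\to[0,1]$, an integer $N\ge1$, and a symmetric real function $G$ on $\operatorname{supp}(P)^{N+1}$. Then
\[
\Big|\E\big[w(Z_1)G(Z^N,Z_1)\big]-(Pw)\,\E G(Z^{N+1})\Big|
\le\bigg(\frac{\sqrt{2\sum_zw(z)^2}}N+2\sqrt{\frac{\Var w(Z_1)}N}\bigg)\|G(Z^{N+1})\|_2.
\]
\end{lemma}

\begin{proof}
Let $h(z,z')=w(z)\one[z=z']/P(z)$ on the support of $P$. Let $U$ be the average of $h(Z_i,Z_j)$ over $i<j\le N+1$. By the symmetry of $G$,
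\[
\E[w(Z_1)G(Z^N,Z_1)]=\E[h(Z_1,Z_{N+1})G(Z^{N+1})]=\E[U\,G(Z^{N+1})].
\]
We have $\E h(z,Z_2)=w(z)$ and $\E h(Z_1,Z_2)^2\le\sum_zw(z)^2$. So $\E U=Pw$, and two terms of $U$ that share exactly one index have covariance $\Var w(Z_1)$. Therefore
\[
\Var U\le\frac{\sum_zw(z)^2+2(N-1)\Var w(Z_1)}{\binom{N+1}2}\le\frac{2\sum_zw(z)^2}{N^2}+\frac{4\Var w(Z_1)}N.
\]
The claim follows from Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:info}
Let $(W,O)$ be finitely valued and independent of $(Z_1,Z_2,\dots)$ given $P$. If $W$ takes at most $s$ values, then for $N\ge1$,
\[
I(W;Z_{N+1}\mid O,Z^N)\le\frac{\sqrt{2k}}N\,(\log s+\sqrt2).
\]
\end{lemma}

\begin{proof}
Let $p$ be the conditional law of $W$ given $(O,Z^{N+1})$, and let $G(z^{N+1})=-\log p(W\mid O,z^{N+1})$. Given $(P,W,O)$, this function is finite and symmetric on $\operatorname{supp}(P)^{N+1}$. We have $\E G(Z^{N+1})=H(W\mid O,Z^{N+1})$, while (F2) gives $\E G(Z^N,Z_1)\ge H(W\mid O,Z^N)$. Apply Lemma~\ref{lem:dup} with $w=1$, conditionally on $(P,W,O)$, and average. This bounds the mutual information by $\sqrt{2k}\,\|G(Z^{N+1})\|_2/N$. Since $\E[1/p(W\mid O,Z^{N+1})]\le s$, fact (F1) gives $\|G(Z^{N+1})\|_2\le\log s+\sqrt2$.
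\end{proof}

\subsection{Proof of Item 1: Known Marginal}

Write $Z'=(X',Y')$. The marginal is fixed, so $X'$ is independent of $(P,Z_1,Z_2,\dots)$. The chain rule and Lemma~\ref{lem:info} give
\[
I(Z';Z_{n+1},\dots,Z_{n+r}\mid S)=\sum_{N=n}^{n+r-1}I(Y';Z_{N+1}\mid X',Z^N)\le\frac{r\sqrt{2k}}n\,(\log|\cY|+\sqrt2).
\]
Let $\cG$ be generated by $Z^{n+r}$, and here let $\sigma=n/\sqrt k$. The laws of $Z'$ given $S$ and given $\cG$ are $P_S$ and $P_\cG$. By (F3) and Markov's inequality, Lemma~\ref{lem:reduce} applies with $\zeta=O(r\log|\cY|/(a^2\sigma))$. Taking $r=\lceil\log(K(2+\sigma))/(2a^2)\rceil$ yields
\[
\delta^*\le O\Big(\frac{\log|\cY|\,\log(K(2+\sigma))}{a^4\sigma}\Big)+\frac8{a(2+\sigma)}.
\]
Together with $\delta^*\le1$, this proves Item 1. \qed

\subsection{Proof of Item 2: Unknown Marginal}\label{app:unknown}

The same argument with $W=Z'$ would lose a factor $\log k$. The loss comes from atoms much heavier than $1/k$. We avoid it by repeating only heavy examples, for which Lemma~\ref{lem:dup} gives a smaller error.

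Let $D=(\eps\delta)^{-2}$ and take $C_{\eps,\delta}\ge D$. The empirical distribution has expected total variation distance at most $\frac12\sqrt{k/n}$ from the true one. So if $n\ge Dk$, the empirical loss is a good enough estimator, by Markov's inequality. We may therefore assume
\[
C_{\eps,\delta}\sqrt k\log(2K)\le n<Dk.
\]
From now on, $O(\cdot)$ hides constants that depend on $\eps$ and $\delta$ but not on the choice of $C_{\eps,\delta}$. Put
\[
\eta=\frac{\sqrt k}n,\qquad r=\Big\lceil\frac1{2a^2}\log\frac{16K}{a\delta}\Big\rceil,\qquad R=\big\lceil\sqrt{r/\eta}\,\big\rceil,\qquad\alpha=\frac a2.
\]
Then $n^{-1/2}=O(\eta)$ and $r\eta=O(1/C_{\eps,\delta})$. Also $R\le n\sqrt{r\eta}+1\le n/2$ when $C_{\eps,\delta}$ is large.

\paragraph{Marks.} For each $P$, select mass $\alpha$ starting from the heaviest atoms. That is, choose $\tau=\tau_P>0$ and $w=w_P:\cZ\to[0,1]$ with $Pw=\alpha$, such that $w(z)=1$ if $P(z)>\tau$ and $w(z)=0$ if $P(z)<\tau$. Then
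\[
\omega^2:=\sum_zw(z)^2\le\min\{k,1/\tau\}.
\]
Give each $Z_i$ a mark $V_i\sim\mathrm{Bernoulli}(w(Z_i))$, and give $Z'$ a mark $V'$ in the same way, independently given $P$ and the examples. Let $B=Z'$ if $V'=0$, and $B=\bot$ otherwise. The law $P^\circ$ of $B$ given $P$ satisfies $P^\circ(\bot)=\alpha$ and $P^\circ(z)\le\min\{P(z),\tau\}$ for $z\in\cZ$. For $N\ge n$ define
\[
F(N,t)=H(B\mid Z^N,V^t),\qquad J(N,t)=I(V_{t+1};V'\mid Z^N,Z',V^t).
\]

\paragraph{Step 1: a few marks say little about a new example.} Let $0\le t<R$ and $N\ge n$. Apply Lemma~\ref{lem:info} to the sequence $Z_{t+2},Z_{t+3},\dots$, with $W=V_{t+1}$ and side information $(Z^{t+1},V^t)$. Since $N-t-1\ge n/2$ and $Z'$ can replace $Z_{N+1}$, we get
\begin{equation}\label{eq:mark}
I(V_{t+1};Z'\mid Z^N,V^t)=O(\eta).
\end{equation}
By the chain rule,
\begin{equation}\label{eq:I1}
I(V^t;Z'\mid S)=O(R\eta).
\end{equation}

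\paragraph{Step 2: choosing how many marks to reveal.} For each $N$, the chain rule gives $\sum_{t<R}J(N,t)\le H(V')\le1$. So we can fix $t<R$ with
\begin{equation}\label{eq:pin}
\sum_{N=n}^{n+r-1}J(N,t)\le r/R.
\end{equation}
Since $B$ is a function of $(Z',V')$, equation \eqref{eq:mark} implies
\begin{equation}\label{eq:onemark}
F(N,t)-F(N,t+1)\le I(V_{t+1};Z',V'\mid Z^N,V^t)\le J(N,t)+O(\eta).
\end{equation}

\paragraph{Step 3: moments of the logarithmic loss.} Let $p_N(\cdot)=p_N(\cdot\mid Z^N,V^t)$ be the conditional law of $B$, and let $G_N=\log(P^\circ(B)/p_N(B))$. Then $\E G_N=F(N,t)-H(B\mid P)$. We claim that for $N\ge n$,
\begin{equation}\label{eq:moments}
\|\omega G_N\|_2\le4\sqrt k,\qquad\|G_N\|_2\le\sqrt{k/n}+5.
\end{equation}
If $B=\bot$ then $G_N=0$, so we restrict all expectations in this step to $B\ne\bot$. Let $q$ be any positive probability vector on $\cZ$ determined by $Z^N$. Then
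\[
|G_N|\le\log_+\frac{P^\circ(B)}{q(B)}+\log_+\frac{q(B)}{p_N(B)}+\log_+\frac{p_N(B)}{P^\circ(B)}.
\]
The last two ratios have expectation at most $1$. By (F1), each of the last two terms has norm at most $\sqrt2$.

For uniform $q$, the first term is at most $\log_+(k\tau)$. We have $\omega\le\sqrt k$, and $\omega\log_+(k\tau)\le\sqrt k$ because $\log x\le\sqrt x$. This proves the first bound.

Next take $q(z)=(1+N_z)/(N+k)$, where $N_z$ counts the occurrences of $z$ in $Z^N$. Since $\E[1/(1+N_z)\mid P]\le1/((N+1)P(z))$, we get $\E[P^\circ(B)/q(B)]\le1+k/n$. By (F1), the first term has norm at most $\log(1+k/n)+\sqrt2\le\sqrt{k/n}+\sqrt2$. This proves the second bound.

\paragraph{Step 4: one mark can stand in for a new example.} Predict $B$ from $(Z^N,V^{t+1})$ as follows. If $V_{t+1}=0$, use $p_N$. If $V_{t+1}=1$, use $p_{N+1}$ with a copy of $Z_{t+1}$ in place of $Z_{N+1}$. Let $\widetilde G_{N+1}$ be $G_{N+1}$ after this substitution. By (F2),
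\[
F(N,t+1)-H(B\mid P)\le\E\big[(1-w(Z_{t+1}))G_N\big]+\E\big[w(Z_{t+1})\widetilde G_{N+1}\big].
\]
Given $(P,B,Z^t,V^t)$, the examples $Z_{t+1},Z_{t+2},\dots$ are independent with law $P$. Moreover, $G_N$ is a finite symmetric function of $Z_{t+1},\dots,Z_N$, and likewise for $G_{N+1}$.

In the first expectation we may therefore replace $w(Z_{t+1})$ by the average of $w$ over $Z_{t+1},\dots,Z_N$. This average is within $(N-t)^{-1/2}\le\sqrt{2/n}$ of $\alpha$ in $L^2$. By \eqref{eq:moments}, the first expectation is $(1-\alpha)\E G_N+O(\eta)$.

To the second expectation apply Lemma~\ref{lem:dup} conditionally, and average. It differs from $\alpha\E G_{N+1}$ by at most
\[
\frac{\sqrt2\,\|\omega G_{N+1}\|_2}{N-t}+\frac{\|G_{N+1}\|_2}{\sqrt{N-t}}=O(\eta).
\]
Thus $F(N,t+1)\le(1-\alpha)F(N,t)+\alpha F(N+1,t)+O(\eta)$. With \eqref{eq:onemark}, this gives
\[
\alpha\big(F(N,t)-F(N+1,t)\big)\le J(N,t)+O(\eta).
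\]
Summing over $N$ and using \eqref{eq:pin},
\begin{equation}\label{eq:I2}
I(B;Z_{n+1},\dots,Z_{n+r}\mid S,V^t)=O(r/R+r\eta).
\end{equation}

\paragraph{Step 5: conclusion.} Let $\cG_0$ be generated by $(S,V^t)$, and $\cG$ by $(Z^{n+r},V^t)$. On $\cZ$, both $P_{\cG_0}-p_n$ and $P_\cG-p_{n+r}$ are nonnegative measures of mass $\alpha$. Hence
\[
\TV(P_S,P_\cG)\le\TV(P_S,P_{\cG_0})+\TV(p_n,p_{n+r})+a/2.
\]
By (F3), \eqref{eq:I1} and \eqref{eq:I2}, the two distances on the right have second moments $O(R\eta+r/R+r\eta)=O(\sqrt{r\eta})$. So Lemma~\ref{lem:reduce} applies with $\zeta=O(\sqrt{r\eta})$, which is at most $\delta/4$ when $C_{\eps,\delta}$ is large. The other term in that lemma is at most $\delta/2$ by the choice of $r$. \qed

\section{Proof of Theorem~\ref{thm:blind}}

Let $\Lambda=\lceil1/(2\eps)\rceil$ and $t=\lceil8/\gamma^2\rceil$. Since $2\eps(\Lambda-1)<1$, there are $s>0$ and $u_1<\dots<u_\Lambda$ in $(0,1)$ with consecutive gaps at least $2\eps+2s$. We assign each distribution a level $l\in[\Lambda]=\{1,\dots,\Lambda\}$. The sample will hide the level, while the algorithm will have loss close to $u_l$.

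\subsection{Hiding the Level}

Let $\mu$ be a probability measure and $g$ a random element of a finite set. To each $g$ attach a set $T_g$ with $\mu(T_g)=p>0$. For independent copies $g,g'$ write
\[
\chi=\chi(g,g')=\mu(T_g\cap T_{g'})/p^2.
\]
Let $M=\lceil tp^{-n}\rceil$. Draw a list of $\Lambda M$ independent copies $g_i$, and give index $i$ a level $\lambda(i)$ so that each level has $M$ indices. Draw $I$ uniformly, and draw $x_1,\dots,x_n$ independently from $\mu(\cdot\mid T_{g_I})$. The set of \emph{candidates} is
\[
\cC=\{i:\ x_1,\dots,x_n\in T_{g_i}\}.
\]
It contains $I$.

\begin{lemma}\label{lem:cover}
Suppose that $\E\chi^n\le1+1/t$.
\begin{enumerate}
\item Averaged over lists, the best probability of guessing $\lambda(I)$ from the list and $x_1,\dots,x_n$ is at most $1/\Lambda+\gamma/2$.
\item For every function $\phi\ge0$, we have $\E\sum_{i\in\cC\setminus\{I\}}\phi(g_I,g_i)\le2\Lambda t\,\E[\chi^n\phi(g,g')]$.
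\end{enumerate}
\end{lemma}

\begin{proof}
Given the list and $\lambda(I)=l$, the sample has density
\[
R_l=\frac1{Mp^n}\sum_{i:\lambda(i)=l}\one[x_1,\dots,x_n\in T_{g_i}]
\]
with respect to $\mu^n$. Averaging over $\mu^n$ and the list gives $\E R_l=1$ and $\E R_l^2\le1/(Mp^n)+\E\chi^n\le1+2/t$. The average best guessing probability is
\[
\frac1\Lambda\E\max_lR_l\le\frac1\Lambda\Big(1+\sum_l\E|R_l-1|\Big)\le\frac1\Lambda+\sqrt{2/t}\le\frac1\Lambda+\frac\gamma2.
\]
Given $I$ and the list, an index $i\ne I$ is a candidate with probability $p^n\chi(g_I,g_i)^n$. Since $\Lambda Mp^n\le2\Lambda t$, Item 2 follows.
\end{proof}

In each case of the theorem we verify the hypothesis of the lemma. We turn the $x_j$ into labeled examples by a rule that does not depend on $I$. We then build an ERM, depending on the list, such that on average over lists
\begin{equation}\label{eq:goal}
\PP\big(|L_{\cD_I}(\cA(S))-u_{\lambda(I)}|>s\big)\le\gamma/2.
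\end{equation}
This suffices. Fix a list for which the best guessing probability and the probability in \eqref{eq:goal} sum to at most $1/\Lambda+\gamma$. Outside the event in \eqref{eq:goal}, an estimate with error below $\eps$ is closer to $u_{\lambda(I)}$ than to any other $u_l$. It therefore yields a correct guess of the level.

\subsection{Halfspaces}\label{app:half}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $z_l=\Phi^{-1}(u_l)$, $z_*=\max_l|z_l|$ and $N_0=\lceil16\Lambda t/\gamma\rceil$. We use a constant $\kappa\ge2$, chosen below in terms of $\eps$ and $\gamma$ only. The constant $c$ is chosen last. Note that $1\le n\le cd$ forces $d\ge1/c$.

\paragraph{The distributions.} There is $\kappa'\in(\kappa,\kappa+1]$ with $\varphi(\kappa)-\varphi(\kappa')=\varphi(\kappa^2)$. Let
\[
\Omega=(-\infty,-\kappa^2]\cup[\kappa,\kappa'].
\]
Let $p$ be the standard normal measure of $\Omega$, and let $\xi$ be a standard normal variable conditioned on $\Omega$. The choice of $\kappa'$ gives $\E\xi=0$. Hence $\kappa^2\,\PP(\xi<0)\le\kappa+1$, and
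\begin{equation}\label{eq:xi}
\PP(1\le\xi/\kappa\le1+1/\kappa)\ge1-2/\kappa.
\end{equation}
Let $b=d-1$, let $\mu$ be the standard Gaussian measure on $\RR^b$, let $g$ be uniform on $\{\pm b^{-1/2}\}^b$, and let $T_g=\{x:\ip gx\in\Omega\}$. Define $\cD_i$ as the law of $(y\cdot(1,x),\ y)$, where $x\sim\mu(\cdot\mid T_{g_i})$ and $y$ is an independent uniform sign. It is realized by the normal vector $(1,0,\dots,0)$.

Expand $\one_\Omega/p=\sum_ja_jh_j$ in the orthonormal Hermite polynomials. Then $a_0=1$, $a_1=\E\xi=0$ and $\sum_ja_j^2=1/p$. Jointly Gaussian standard variables $Y,Y'$ with correlation $\rho$ satisfy $\E h_i(Y)h_j(Y')=\rho^j\one[i=j]$. With $\rho=\ip g{g'}$, this gives
\[
\chi=1+\sum_{j\ge2}a_j^2\rho^j\le e^{\rho^2/p}.
\]
The even moments of $\sqrt b\,\rho$ are at most those of a standard Gaussian. Hence $\E\chi^{2n}\le(1-4n/(pb))^{-1/2}\le1+1/t$ for small $c$. So Lemma~\ref{lem:cover} applies. Taking $\phi=1$, and then $\phi=|\rho|$ with Cauchy--Schwarz, we get
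\begin{equation}\label{eq:cand}
\PP(|\cC|>N_0)\le\frac{4\Lambda t}{N_0}\le\frac\gamma4,\qquad
\E\sum_{i\in\cC\setminus\{I\}}|\ip{g_i}{g_I}|\le\frac{4\Lambda t}{\sqrt b}.
\end{equation}

\paragraph{The algorithm.} From $S$, recover $x_1,\dots,x_n$ and compute $\cC$. Let $\Pi$ be the orthogonal projection onto the span of the $x_j$. If $|\cC|>N_0$, or if $S$ is not of the above form, run a fixed ERM. Otherwise use Gram--Schmidt to choose a unit vector $v_0$ orthogonal to every $x_j$ and every $g_i$ with $i\in\cC$. This is possible because $n+N_0<b$ for small $c$. Put
\[
v=v_0+\frac1\kappa\sum_{i\in\cC}z_{\lambda(i)}\,(g_i-\Pi g_i),
\]
and return the halfspace with normal vector $(1/\kappa,-v)$. Its signed margin on the example built from $x$ is $1/\kappa-\ip vx$. On each training example this equals $1/\kappa>0$, so the algorithm is an ERM.

\paragraph{Its loss.} Suppose $|\cC|\le N_0$, and write $g=g_I$. A new $x$ equals $\xi g$ plus an independent standard Gaussian vector in $g^\perp$. Define
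\[
\nu=\|v-\ip vg\,g\|,\qquad\Delta=\kappa\ip vg-z_{\lambda(I)}.
\]
Since $v_0$ is a unit vector orthogonal to $g$,
\begin{equation}\label{eq:delta}
|\nu-1|\le\frac{N_0z_*}\kappa,\qquad
|\Delta|\le z_*\Big(N_0\|\Pi g\|+\sum_{i\in\cC\setminus\{I\}}|\ip{g_i}g|\Big).
\end{equation}
For $\kappa>N_0z_*$ we have $\nu>0$, and
\[
L_{\cD_I}(\cA(S))=\E_\xi\,\Phi\bigg(\frac{(\xi/\kappa)(z_{\lambda(I)}+\Delta)-1/\kappa}\nu\bigg).
\]
By \eqref{eq:xi}, \eqref{eq:delta} and the continuity of $\Phi$, we can fix $\kappa$, depending only on $s$, $z_*$ and $N_0$, so that this loss is within $s$ of $\Phi(z_{\lambda(I)})=u_{\lambda(I)}$ whenever $|\Delta|\le1/\kappa$. This also fixes $p$ and $\E\xi^2$.

It remains to bound $\|\Pi g\|$. Write $x_j=\xi_jg+x_j^\perp$ and $\boldsymbol\xi=(\xi_1,\dots,\xi_n)^\top$. Let $\Gamma$ be the Gram matrix of the $x_j^\perp$. It is an $n\times n$ standard Wishart matrix with $b-1$ degrees of freedom, independent of $\boldsymbol\xi$. The formula for the mean of an inverse Wishart matrix says that $\E\Gamma^{-1}$ is the identity divided by $b-n-2$, when $b>n+2$. The Gram matrix of the $x_j$ is $\Gamma+\boldsymbol\xi\boldsymbol\xi^\top$, so
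\[
\E\|\Pi g\|^2=\E\,\boldsymbol\xi^\top(\Gamma+\boldsymbol\xi\boldsymbol\xi^\top)^{-1}\boldsymbol\xi
\le\E\,\boldsymbol\xi^\top\Gamma^{-1}\boldsymbol\xi=\frac{n\,\E\xi^2}{b-n-2}.
\]
Together with \eqref{eq:cand}, this shows that the bound on $|\Delta|$ in \eqref{eq:delta} has expectation tending to $0$ as $c\to0$, uniformly over $1\le n\le cd$. For small $c$, Markov's inequality gives $\PP(|\cC|\le N_0,\ |\Delta|>1/\kappa)\le\gamma/4$. Adding the first bound in \eqref{eq:cand} proves \eqref{eq:goal}. \qed

\subsection{Arbitrary VC Classes}

Let $q=\lceil16\Lambda t/(s\gamma)\rceil$ and $b=\lfloor d/q\rfloor$. Identify part of a shattered set with $[b]\times[q]$, and let $\mu$ be uniform on it. Let $g:[b]\to[q]$ be a uniformly random function and let $T_g$ be its graph, so $p=1/q$. Define $\cD_i$ by labeling $\mu(\cdot\mid T_{g_i})$ with the constant $0$. It is realizable because the set is shattered.

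Here $\chi$ is $q$ times the fraction of $[b]$ on which $g$ and $g'$ agree. Let $m_N$ be the number of distinct values among $N$ uniform draws from $[b]$. Expanding the $N$th power gives
\[
\E\chi^N=\E q^{N-m_N}\le\prod_{j<N}\Big(1+\frac{qj}b\Big)\le e^{qN^2/b}.
\]
For small $c$, this is at most $1+1/t$ for $N\le n+1$, and also $(n+1)/b\le s/2$.

On a sample from $[b]\times[q]$ with all labels $0$, the algorithm returns a member of $\cH$ whose restriction to $[b]\times[q]$ is the indicator of
\[
\Big(\bigcup_{i\in\cC}\{(j,g_i(j)):\ j\le u_{\lambda(i)}b\}\Big)\setminus\{x_1,\dots,x_n\}.
\]
This hypothesis is consistent with the sample. On other samples the algorithm runs a fixed ERM.

The set with $i=I$ has mass within $1/b$ of $u_{\lambda(I)}$ under $\cD_I$. The set of any other candidate $i$ has mass at most $\chi(g_I,g_i)/q$, and the sample has mass at most $n/b$. Thus
\[
\big|L_{\cD_I}(\cA(S))-u_{\lambda(I)}\big|\le\frac{n+1}b+\frac1q\sum_{i\in\cC\setminus\{I\}}\chi(g_I,g_i).
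\]
By Lemma~\ref{lem:cover} with $\phi=\chi$, the last term has expectation at most $4\Lambda t/q\le s\gamma/4$. It therefore exceeds $s/2$ with probability at most $\gamma/2$, which proves \eqref{eq:goal}. \qed

\end{document}
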